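# Optimal Preconditioning Matrices for the Lopsided HSS Iteration Method for a Class of Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned lopsided HSS (PLHSS) iteration solves $(W+\mathrm iT)x=b$, where $W$ is real symmetric positive definite and $T$ is real symmetric and nonsingular. It contains a free matrix $V$, and we ask how fast it can converge when $V$ is chosen optimally. The known convergence factors depend on the extreme eigenvalues of $T^{-1}W$. We show that the optimum depends instead on the mean $\bar\theta$ of the arctangents of all its eigenvalues. The infimum of the spectral radius over real symmetric $V$ is exactly $|\sin\bar\theta|$. A positive definite $V$ attains this value if $|\bar\theta|\ge78^\circ$, and $78^\circ$ cannot be replaced by $71^\circ$. For every $\bar\theta$, requiring definiteness reduces the optimal gap $1-\rho$ by a factor of at most $8$. For a suitable positive definite $V$, preconditioned GMRES in the $W^{-1}$ inner product converges superlinearly, with a bound independent of the dimension. Our matrices $V$ are explicit but dense, and are formed from a full eigendecomposition.

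## 1. Introduction

Consider the linear system
$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1.1}$$
where $W$ is real symmetric positive definite (SPD) and $T$ is real symmetric and nonsingular. We are mainly interested in indefinite $T$, which arises in damped time-harmonic wave problems.

The HSS method [1] led to several splitting methods for (1.1) whose subsystems are real, including MHSS [2], PMHSS [3] and LPMHSS [4]. Their standard theory assumes that $T$ is semidefinite. For indefinite $T$, Zhang and Wang [5] introduced the PLHSS iteration
$$\begin{cases}(V+W)\,x^{(k+1/2)}=(V-\mathrm iT)\,x^{(k)}+b,\\ T\,x^{(k+1)}=\mathrm iW x^{(k+1/2)}-\mathrm ib,\end{cases}\qquad G(V)=\mathrm iT^{-1}W(V+W)^{-1}(V-\mathrm iT),\tag{1.2}$$
with iteration matrix $G(V)$. Their parameter $\alpha$ is absorbed into $V$ here. Let $\xi_0,\dots,\xi_{n-1}$ be the eigenvalues of $T^{-1}W$, and put
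$$\theta_j=\arctan\xi_j,\qquad \xi_{\max}=\max_j|\xi_j|,\qquad \theta_{\max}=\arctan\xi_{\max},\qquad \bar\theta=\frac1n\sum_j\theta_j .$$
In [5], the spectral radius is bounded for SPD $V$ and is minimized over the multiples of $W$ and of the indefinite matrix $T$. The choice $V=\xi_{\max}^{-2}W$ gives $\sin\theta_{\max}$, and the general bound never falls below this value. Thus one near-resonant mode suffices to make these methods stall.

This paper determines whether such stalling belongs to the method or to the choice of $V$. Call $V$ *admissible* if it is real symmetric and $V+W$ is nonsingular, and define
$$\rho_{\rm sym}=\inf_{V\text{ admissible}}\rho(G(V)),\qquad \rho_+=\inf_{V\text{ SPD}}\rho(G(V)).$$
We prove that $\rho_{\rm sym}=|\sin\bar\theta|$. Positive and negative eigenvalues cancel in $\bar\theta$, so indefiniteness helps. We also prove that $1-\rho_+$ is comparable to $1-\rho_{\rm sym}$, however large $\xi_{\max}$ is.

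The closest earlier results come from matrix analysis. Horn and Steinberg [6] described the possible spectra of the product of a given unitary matrix with a complex Hermitian positive definite matrix; see also [7, 8]. After the reduction in Section 2, their theorem gives the value $|\sin\bar\theta|$ for complex Hermitian weights, and our lower bound is essentially their argument condition. But (1.2) needs a real $V$, and real and complex phase problems can have different answers [9]. Definiteness of $V$ also imposes a norm constraint that is absent from [6]. Dykema, Fang and Skripka [10] used triangular Toeplitz matrices and a rearrangement of eigenvalues to write a traceless Hermitian matrix as the real part of a nilpotent matrix of comparable norm. Our construction is a real, multiplicative counterpart of theirs.

Section 2 gives the lower bounds, and Section 3 constructs the optimal matrices. Section 4 treats positive definite $V$. Section 5 proves residual bounds for the iteration and for GMRES [11]. Examples and conclusions follow in Sections 6 and 7, and two longer proofs are given in the appendices.

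## 2. Lower bounds for the PLHSS iteration method

Choose a real matrix $X$ with
$$X^TWX=I,\qquad X^TTX=Z^{-1},\qquad Z=\operatorname{diag}(\xi_0,\dots,\xi_{n-1}).$$
Residuals are measured in the norm $\|r\|_{W^{-1}}=\|X^Tr\|_2$.

Substituting $V-\mathrm iT=(V+W)-A$ in (1.2) gives $G(V)=I+\mathrm iT^{-1}V(V+W)^{-1}A$. Hence the residuals satisfy $r_{k+1}=(I-K(V))r_k$, where
$$K(V)=I-AG(V)A^{-1}=(I-\mathrm iWT^{-1})V(V+W)^{-1}.$$
Since $WT^{-1}=X^{-T}ZX^T$, we obtain
$$X^TK(V)X^{-T}=(I-\mathrm iZ)P,\qquad P=I-(I+X^TVX)^{-1}.\tag{2.1}$$
The matrix $P$ is real symmetric, and $V$ is SPD if and only if $0\prec P\prec I$.

**Theorem 2.1.** *Let $V$ be admissible. Then:*

*(i) $\rho(G(V))\ge|\sin\bar\theta|$.*

*(ii) If one real congruence diagonalizes $V$, $W$ and $T$, then $\rho(G(V))\ge\sin\theta_{\max}$.*

*(iii) $\|I-K(V)\|_{W^{-1}}\ge\sin\theta_{\max}$.*

*Proof.* (i) We may assume $\rho(G(V))<1$. Then the eigenvalues $\eta_j$ of $(I-\mathrm iZ)P$ lie in the open right half-plane, and $P$ is nonsingular.

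For $s\in[0,1]$, suppose that $(I-\mathrm isZ)Pv=\eta v$ with $v\ne0$. Multiplying by $(Pv)^*$ and taking real parts gives $\|Pv\|_2^2=(\operatorname{Re}\eta)\,v^*Pv$. So no eigenvalue meets the imaginary axis as $s$ decreases from $1$ to $0$. In particular $P\succ0$.

The function $\sum_j\arg\eta_j(s)+\sum_j\arctan(s\xi_j)$ is continuous and vanishes at $s=0$. Taking determinants shows that its values lie in $2\pi\mathbb Z$. Therefore
$$\sum_j\arg\eta_j=-n\bar\theta.\tag{2.2}$$
Some $\eta_j$ has $|\bar\theta|\le|\arg\eta_j|<\pi/2$, and then $|1-\eta_j|\ge|\sin\bar\theta|$.

(ii), (iii) The diagonal entries of $I-(I-\mathrm iZ)P$ are $1-P_{jj}(1-\mathrm i\xi_j)$. Since $P_{jj}$ is real, their moduli are at least $|\sin\theta_j|$. This proves (iii). In case (ii), $X$ can be chosen so that $P$ is diagonal, and these entries are the eigenvalues. ∎

**Remark 2.1.** The choice $V=\xi_{\max}^{-2}W$ of [5] is therefore optimal for a single step. It is also optimal among all simultaneously diagonalizable choices, which include every real combination of $W$ and $T$. A faster method must couple different modes.

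## 3. An optimal real symmetric preconditioning matrix

Fix any ordering of the $\xi_j$. Define
$$a_j=\frac12+\frac{\theta_j}{\pi}\in(0,1),\qquad a=\frac12+\frac{\bar\theta}{\pi},\qquad t_j=\frac{\pi(j+a_j)}{n},$$
and extend $a_j$ to $j\in\mathbb Z$ with period $n$. Then $t_j$ is strictly increasing and $t_{j+n}=t_j+\pi$. For $0\le j,l\le n-1$, put
$$w_j=\cos\theta_j\prod_{i\ne j}|2\sin(t_j-t_i)|,\qquad \Omega_{jl}=\frac1{\sqrt{w_jw_l}}\,\frac{\sin n(t_j-t_l)}{\sin(t_j-t_l)},\tag{3.1}$$
where the product is over $0\le i\le n-1$ and $\Omega_{jj}=n/w_j$.

Let $J$ be the $n\times n$ lower shift matrix, and let
$$\zeta_j=e^{2\mathrm it_j},\qquad p(z)=\prod_{j=0}^{n-1}(1-\zeta_jz),\qquad B=e^{-\mathrm i\bar\theta}p(J).$$
The matrix $B$ is triangular Toeplitz, with the single eigenvalue $e^{-\mathrm i\bar\theta}$.

**Lemma 3.1.** *There is a nonsingular matrix $L$ with $L^*L=\Omega$ and $L^*BL=I-\mathrm iZ$. Hence $\Omega$ is SPD and*
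$$(I-\mathrm iZ)\Omega^{-1}=L^*BL^{-*}.\tag{3.2}$$
*The eigenvalues of $\Omega^{-1}$ are*
$$\gamma_k=\frac12\prod_{j=0}^{n-1}\Big|2\sin\Big(t_j-\frac{\pi k}n\Big)\Big|,\qquad k=0,\dots,n-1.\tag{3.3}$$

*Proof.* Let $f_j=e^{-\mathrm i(n-1)t_j}(1,\zeta_j,\dots,\zeta_j^{n-1})^T$, and let $L$ have columns $f_j/\sqrt{w_j}$. Summing a geometric series gives $L^*L=\Omega$.

Identify vectors with polynomials modulo $z^n$. Then $J$ is multiplication by $z$, and $f_l^*v=e^{\mathrm i(n-1)t_l}v(\bar\zeta_l)$ when $\deg v<n$. With $p_j(z)=p(z)/(1-\zeta_jz)$,
$$p(z)\sum_{k<n}\zeta_j^kz^k=p_j(z)(1-\zeta_j^nz^n)\equiv p_j(z)\pmod{z^n}.$$
It follows that $f_l^*p(J)f_j=0$ for $l\ne j$, and
$$f_j^*p(J)f_j=\prod_{l=j+1}^{j+n-1}\big(1-e^{2\mathrm i(t_l-t_j)}\big).$$
For $0<u<\pi$ we have $1-e^{2\mathrm iu}=2\sin u\;e^{\mathrm i(u-\pi/2)}$. The product thus has modulus $w_j/\cos\theta_j$ and argument
$$\sum_{l=j+1}^{j+n-1}\Big(t_l-t_j-\frac\pi2\Big)=\pi(a-a_j)=\bar\theta-\theta_j.$$
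So $L^*BL=\operatorname{diag}(e^{-\mathrm i\theta_j}/\cos\theta_j)=I-\mathrm iZ$. In particular $L$ is nonsingular, and (3.2) follows.

Taking Hermitian parts gives $\frac12(B+B^*)=(LL^*)^{-1}$. This matrix is positive definite and has the same eigenvalues as $\Omega^{-1}$.

Write $e^{-\mathrm i\bar\theta}p(z)=\sum_{k=0}^n\beta_kz^k$. The zeros of $p$ are unimodular, and its leading coefficient is $\prod_j(-\zeta_j)=e^{2\mathrm i\bar\theta}$. Hence $\beta_{n-k}=\bar\beta_k$. The cyclic shift $C$ satisfies $C^k=J^k+(J^T)^{n-k}$ for $0\le k\le n$, so
$$B+B^*=e^{-\mathrm i\bar\theta}p(C).$$
The eigenvalues of this matrix are positive, and therefore equal $|p(e^{-2\pi\mathrm ik/n})|=2\gamma_k$. ∎

For $\tau>0$ not an eigenvalue of $\Omega$, define
$$V_\tau=\tau\,WX(\Omega-\tau I)^{-1}X^TW.\tag{3.4}$$

**Theorem 3.1.** *The matrix $V_\tau$ is admissible, and it is SPD if and only if $\tau\max_k\gamma_k<1$. The iteration matrix $G(V_\tau)$ has the single eigenvalue $1-\tau e^{-\mathrm i\bar\theta}$, so*
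$$\rho(G(V_\tau))^2=\sin^2\bar\theta+(\cos\bar\theta-\tau)^2.\tag{3.5}$$
*Consequently,*
$$\rho_{\rm sym}=|\sin\bar\theta|.$$
*The infimum is attained at $\tau=\cos\bar\theta$ whenever this number is not an eigenvalue of $\Omega$.*

*Proof.* We have $X^TV_\tau X=\tau(\Omega-\tau I)^{-1}$, which gives the definiteness criterion. The matrix $I+X^TV_\tau X=\Omega(\Omega-\tau I)^{-1}$ is nonsingular, and $P=\tau\Omega^{-1}$ in (2.1). By (3.2), $K(V_\tau)$ is similar to $\tau B$, which proves (3.5). Now let $\tau\to\cos\bar\theta$ and apply Theorem 2.1(i). ∎

**Remark 3.1.** We have $|\bar\theta|<\theta_{\max}$ unless all $\xi_j$ are equal. So for every indefinite $T$, the matrices $V_\tau$ with $\tau$ near $\cos\bar\theta$ give a smaller spectral radius than all the choices in Remark 2.1.

**Remark 3.2.** For SPD $T$, the LPMHSS iteration matrix [4] is $-\mathrm i(V+T)^{-1}(V+\mathrm iW)W^{-1}T$. It is similar to the complex conjugate of $G(V)$ with $W$ and $T$ interchanged. Theorem 3.1 and Theorem 4.1 below therefore also apply to the spectral radius of LPMHSS.

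## 4. Positive definite preconditioning matrices

By Theorem 3.1, definiteness of $V_\tau$ is decided by the numbers $\gamma_k$, which depend on the ordering of the $\xi_j$. We use the greedy ordering from the one-dimensional Steinitz lemma.

Put $s_0=0$ and $s_{k+1}=s_k+a_k-a$. If $s_k\le0$, choose an unused value $a_k\ge a$. Otherwise choose an unused value $a_k<a$. Such a value exists because the unused deviations from $a$ sum to $-s_k$. By induction $s_k\in[-a,1-a]$, and $s_n=0$. The periodic sequence therefore satisfies
$$\Big|\sum_{j=k}^{l}(a_j-a)\Big|\le1\qquad\text{for all integers }k\le l.\tag{4.1}$$

**Lemma 4.1.** *If (4.1) holds, then for all $k$,*
$$\frac{\cos^2\theta_{\max}}{4\pi}\le\gamma_k\le4e^{2/3}<7.8 .$$
*If in addition $|\bar\theta|\ge78^\circ$, then $\gamma_k<4.25$.*

The proof is in Appendix A. The upper bounds involve neither $n$ nor $\xi_{\max}$.

> **Algorithm 1** (Construction of an SPD matrix $V$)
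> 1. Compute $X$, the angles $\theta_j$ and their mean $\bar\theta$.
> 2. Order the eigenpairs by the greedy rule.
> 3. Form $\Omega$ by (3.1).
> 4. Set $\tau=\cos\bar\theta$ if $|\bar\theta|\ge78^\circ$, and $\tau=\frac18\cos\bar\theta$ otherwise.
> 5. Return $V_\tau$ from (3.4).

**Theorem 4.1.** *The matrix returned by Algorithm 1 is SPD. Furthermore:*

*(i) If $|\bar\theta|\ge78^\circ$, it is optimal among all admissible matrices, and $\rho_+=|\sin\bar\theta|$.*

*(ii) For every $\bar\theta$,*
$$\tfrac18\big(1-|\sin\bar\theta|\big)\le1-\rho_+\le1-|\sin\bar\theta|.$$

*Proof.* If $|\bar\theta|\ge78^\circ$, then $\tau\max_k\gamma_k<4.25\cos78^\circ<1$, and (i) follows from Theorem 3.1.

Otherwise $\tau\max_k\gamma_k<7.8/8$, so $V_\tau$ is again SPD. In this case
$$|1-\tau e^{-\mathrm i\bar\theta}|\le\tfrac78+\tfrac18\big|1-\cos\bar\theta\,e^{-\mathrm i\bar\theta}\big|=\tfrac78+\tfrac18|\sin\bar\theta|.$$
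Together with (i), this gives the left inequality in (ii). The right inequality is Theorem 2.1(i). ∎

The angle condition in (i) cannot be dropped. To see this, replace $T$ by $\varepsilon T$ and let $\varepsilon\to0$. Then $\sin\theta_{\max}\to1$, so every choice in Remark 2.1 stalls. The next theorem bounds the optimal factor in terms of the inertia of $T$ alone.

**Theorem 4.2.** *Let $T$ be indefinite, and let $m$ be the smaller of its numbers of positive and negative eigenvalues. Put*
$$\nu=\frac mn,\qquad c=\sin\pi\nu,\qquad \Phi(\tau)=\sqrt{1-c^2+\max\{c-\tau,0\}^2}.$$
*For $W+\mathrm i\varepsilon T$, as $\varepsilon\to0^+$, we have $\rho_{\rm sym}\to\cos\pi\nu$ and*
$$\Phi(\nu/c)\le\liminf\rho_+\le\limsup\rho_+\le\Phi(1/\pi).$$
*If $m$ divides $n$, then $\rho_+\to\Phi(\nu/c)$.*

The proof is in Appendix B.

**Remark 4.1.** In this limit, definiteness costs nothing if $\sin\pi\nu\le1/\pi$, that is, if $\nu\le0.1031\ldots$. It has a strictly positive cost if $\sin^2\pi\nu>\nu$. For $\nu=2/19$ we have $\sin^2\pi\nu=0.10543\ldots>\nu$ and $|\bar\theta|\to71.05\ldots^\circ$. Hence $78^\circ$ in Theorem 4.1(i) cannot be replaced by $71^\circ$.

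## 5. Residual bounds and preconditioned Krylov subspace methods

The matrix $G(V_\tau)$ is generally defective, so its spectral radius might describe only the behaviour after about $n$ steps. We now show that the ordering (4.1) prevents this. The PLHSS preconditioner of [5] is $M(V)=\mathrm i(V+W)V^{-1}T$, and $AM(V)^{-1}=K(V)$.

**Theorem 5.1.** *Assume (4.1), and let $\tau>0$ not be an eigenvalue of $\Omega$. Put $\kappa=10\sqrt{1+\xi_{\max}^2}$. For every polynomial $q$ and every $h>0$,*
$$\|q(K(V_\tau))\|_{W^{-1}}\le\kappa\,e^h\max_{|u|\le12.4/h}\big|q\big(\tau e^{-\mathrm i\bar\theta}e^u\big)\big|,\tag{5.1}$$
*where $u$ is complex. In particular:*

*(i) If $\tau\le1$ and $0<\delta\le1$, the residuals of (1.2) with $V=V_\tau$ satisfy*
$$\|r_k\|_{W^{-1}}\le\kappa\,e^{18/\delta}\big(\rho(G(V_\tau))+\delta\big)^k\|r_0\|_{W^{-1}}.$$

*(ii) The residuals of GMRES in the $W^{-1}$ inner product, right preconditioned by $M(V_\tau)$, satisfy*
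$$\|r_k\|_{W^{-1}}\le\kappa\,(40/k)^k\,\|r_0\|_{W^{-1}},\qquad k\ge1.$$

*Both bounds apply to the SPD matrix returned by Algorithm 1.*

*Proof.* By Lemma 4.1, the condition number of $L$ satisfies $\operatorname{cond}_2(L)^2=\operatorname{cond}_2(\Omega)\le\kappa^2$. By (2.1) and (3.2), the left side of (5.1) is at most $\kappa\|g(J)\|_2$, where $g(z)=q(\tau e^{-\mathrm i\bar\theta}p(z))$.

Let $R=e^{-h/n}$ and $D=\operatorname{diag}(1,R,\dots,R^{n-1})$. Then $DJD^{-1}=RJ$ and $\operatorname{cond}_2(D)\le e^h$. Von Neumann's inequality bounds the norm of a polynomial of a contraction by its maximum modulus on the unit circle. It gives
$$\|g(J)\|_2\le e^h\max_{|z|=R}|g(z)|.$$
It remains to bound $\log p(z)$ for $|z|=R$.

The function $f(x)=\log(1-ze^{2\pi\mathrm ix/n})$ has period $n$ and mean zero, and $\log p(z)=\sum_{j=0}^{n-1}f(j+a_j)$. Define a continuous function $H$ by $H(0)=0$ and
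$$H'(k+y)=a-\tfrac12-y+\mathbf 1_{\{y>a_k\}},\qquad k\in\mathbb Z,\quad 0<y<1.$$
Then $H(k)=-s_k$, so $H$ has period $n$. In the sense of distributions, $H''=\sum_j\delta_{j+a_j}-1$.

On $[k,k+1]$, the difference between $H$ and its linear interpolant is
$$\max\{y-a_k,0\}-y(1-a_k)+\tfrac12y(1-y).$$
Its modulus is at most $\frac12y(1-y)\le\frac18$. By (4.1), the values of $H$ therefore lie in an interval of length $5/4$, whose midpoint we call $H_0$. Integrating by parts twice gives
$$|\log p(z)|=\Big|\int_0^n(H-H_0)f''\,dx\Big|\le\frac58\cdot\frac{4\pi^2}{n}\cdot\frac{R}{1-R^2}=\frac{5\pi^2}{4n\sinh(h/n)}<\frac{12.4}h.$$
This proves (5.1).

For (i), take $q(\lambda)=(1-\lambda)^k$ and $h=18/\delta$. Then $|u|\le\delta\log2$, so $|e^u-1|\le2^\delta-1\le\delta$.

For (ii), the bound is trivial when $k\le40$. For $k>40$, take $q(\lambda)=(1-\lambda e^{\mathrm i\bar\theta}/\tau)^k$ and $h=k$, and use
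$$ek\,(e^{12.4/k}-1)\le40e\,(e^{0.31}-1)<40.\qquad∎$$

Thus $\xi_{\max}$ enters both iteration counts only through its logarithm. Simultaneously diagonalizable matrices cannot give a bound like (ii).

**Theorem 5.2.** *Let $n$ be even, and let*
$$\theta_j=\frac{\pi(j+\frac12)}n-\frac\pi2,\qquad W=I,\qquad T=\operatorname{diag}(\cot\theta_j),\qquad r_0=(1,\dots,1)^T.$$
*For every nonsingular admissible diagonal $V$, GMRES right preconditioned by $M(V)$ satisfies $\|r_k\|_2\ge2^{-k}\|r_0\|_2$ for all $k<n$.*

*Proof.* The matrix $K(V)$ is diagonal, and its entries $\eta_j$ are real multiples of $e^{-\mathrm i\theta_j}$. Write the residual polynomial as $q(\lambda)=\prod_{l=1}^d(1-\lambda/\lambda_l)$ with $d\le k$. Then
$$|q(\eta_j)|\ge\prod_{l=1}^d|\sin(\theta_j+\arg\lambda_l)|=2^{-d}|Q(e^{2\mathrm i\theta_j})|$$
for a monic polynomial $Q$ of degree $d<n$. The points $e^{2\mathrm i\theta_j}$ are equally spaced on the unit circle. By the discrete Parseval identity, the mean of $|Q|^2$ over them is at least $1$. ∎

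For the same system, Theorem 5.1 gives the bound $10n(40/k)^k$ with an SPD matrix $V$.

## 6. Examples

All values in this section come from closed formulas.

**Example 6.1.** Let $W=I$ and $T=\xi^{-1}\operatorname{diag}(1,-1)$ with $\xi>0$. Then $\bar\theta=0$, and (3.4) gives the SPD matrix
$$V_{1/2}=\begin{pmatrix}1+2\xi^2&-2\xi\sqrt{1+\xi^2}\\-2\xi\sqrt{1+\xi^2}&1+2\xi^2\end{pmatrix}.$$
Its convergence factor is $1/2$ for every $\xi$. For $\xi=100$, the best choice in Remark 2.1 gives $0.99995$. The indefinite matrix $V_1$ satisfies $G(V_1)^2=0$.

**Example 6.2.** For a damped Helmholtz equation in one dimension, let $W=\sigma I$ with $\sigma>0$ and
$$T=(n+1)^2\operatorname{tridiag}(-1,2,-1)-\omega^2I,\qquad\omega>0.$$
As $\omega$ approaches a resonance, $\sin\theta_{\max}\to1$.

The $j$th eigenvalue of the discrete Laplacian is at least $4j^2$. So the corresponding angle has modulus at most $\sigma/(3j^2)$ when $j\ge\omega$, and $n|\bar\theta|\le\pi\omega/2+\sigma$. Whenever $T$ is nonsingular, it follows that
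$$\rho_{\rm sym}\le\frac{\pi\omega/2+\sigma}{n},\qquad \rho_+\le\frac78+\frac{\pi\omega/2+\sigma}{8n}.$$
These bounds do not depend on the distance to resonance.

**Example 6.3.** Theorem 4.2 gives the following limits for $W+\mathrm i\varepsilon T$ as $\varepsilon\to0$.

| $m/n$ | $1/2$ | $1/3$ | $1/4$ | $1/6$ | $1/10$ |
|---|---|---|---|---|---|
| best choice in Remark 2.1 | 1 | 1 | 1 | 1 | 1 |
| $\rho_+$ | 0.5 | 0.6939 | 0.7906 | 0.8819 | 0.9511 |
| $\rho_{\rm sym}$ | 0 | 0.5 | 0.7071 | 0.8660 | 0.9511 |

## 7. Conclusion

The optimal convergence factor of PLHSS over real symmetric $V$ is $|\sin\bar\theta|$. The dependence on $\xi_{\max}$ in the known rates comes from choosing $V$ simultaneously diagonalizable with $W$ and $T$. For SPD $V$, we have determined the optimum exactly when $|\bar\theta|\ge78^\circ$, and have determined the gap $1-\rho_+$ within a factor $8$ in general. Its exact value for smaller angles remains open.

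Algorithm 1 costs more than solving (1.1) directly, so these results describe the limits of the method and do not provide a fast solver. Whether a sparse $V$ can capture part of the gain is also open.

## Appendix A. Proof of Lemma 4.1

Shifting the periodic sequence $(a_j)$ permutes the $\gamma_k$ and preserves (4.1), so it suffices to bound $\gamma_0$. We use Abel summation in the following form. If $\sum_{j=1}^Nu_j\le U$ for all $N\ge1$ and $\ell_1\ge\ell_2\ge\dots>0$, then
$$\sum_{j=1}^Nu_j\ell_j\le U\ell_1\quad\text{for all }N.\tag{A.1}$$

For $0<y<1$ we have $\prod_{j=0}^{n-1}2\sin\frac{\pi(j+y)}n=2\sin\pi y$. Divide (3.3) by this identity and expand each sine in Euler's product. This gives
$$\gamma_0=\sin(\pi y)\prod_{j\ge0}\frac{(j+a_j)(j+1-a_{-j-1})}{(j+y)(j+1-y)}.\tag{A.2}$$
Taking $y=1/2$ and using Wallis's product yields
$$\gamma_0=\pi a_0(1-a_{-1})\prod_{j\ge1}\Big(1+\frac{a_j}j\Big)\Big(1-\frac{a_{-j-1}}{j+1}\Big).\tag{A.3}$$
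Both formulas hold for all periodic sequences in $[0,1]$.

Put $e_j=a_j-a_{-j-1}\in[-1,1]$. By (4.1), every sum of consecutive $e_j$ has modulus at most $2$.

*Lower bound.* Let $\ell_j=\log(1+1/j)$. By concavity of the logarithm, the $j$th factor of the product in (A.3) is at least $\exp(e_j\ell_j)$. By (A.1) applied to $-e_j$, the product is at least $1/4$. Also $\pi a_0\ge\sin\pi a_0\ge\cos\theta_{\max}$, and likewise $\pi(1-a_{-1})\ge\cos\theta_{\max}$. This proves the lower bound.

*General upper bound.* Take $y=1/2$ in (A.2) and apply the arithmetic–geometric mean inequality to each numerator. Since $\sum_{j=1}^Ne_j\le2-e_0$, (A.1) gives
$$\gamma_0\le\prod_{j\ge0}\Big(1+\frac{e_j}{2j+1}\Big)^2\le(1+e_0)^2\exp\Big(\frac{2(2-e_0)}3\Big)\le4e^{2/3}.$$
The last step holds because the preceding expression increases with $e_0\in[-1,1]$.

*Upper bound for $|\bar\theta|\ge78^\circ$.* The substitution $a_j\mapsto1-a_{-j-1}$ preserves $\gamma_0$ and (4.1), and replaces $a$ by $1-a$. We may therefore assume $a\le1/15$. Taking $y=a$ in (A.2) gives
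$$\gamma_0\le\pi a_0\exp\Big(\sum_{j\ge1}\frac{a_j-a}{j+a}+\sum_{j\ge1}\frac{a-a_{-j}}{j-a}\Big).$$
Both series converge by Dirichlet's test.

The partial sums of $a_j-a$ for $j\ge1$ are at most $1+a-a_0$. By (A.1), the first series is at most $1-a_0/(1+a)$. Moreover,
$$a_0\,e^{1-a_0/(1+a)}\le e^{a/(1+a)}\le e^{1/16}.$$

The $N$th partial sum of $a-a_{-j}$ is at most $\min\{N/15,1\}$. Applying (A.1) with $U=0$ to $u_j=a-a_{-j}-\frac1{15}\mathbf 1_{\{j\le15\}}$ bounds the second series by
$$\frac1{15}\sum_{j=1}^{15}\frac1{j-a}\le\frac1{14}\sum_{j=1}^{15}\frac1j<0.2371.$$
Hence $\gamma_0<\pi e^{0.3}<4.25$. ∎

## Appendix B. Proof of Theorem 4.2

Replacing $T$ by $-T$ conjugates $G(V)$, so we may assume that $T$ has $m$ positive eigenvalues. Replacing $T$ by $\varepsilon T$ keeps $X$ fixed and turns $Z$ into $Z/\varepsilon$. As $\varepsilon\to0$, exactly $m$ of the $a_j$ tend to $1$ and the rest tend to $0$. Thus $\cos\bar\theta\to c$, and $\rho_{\rm sym}\to\cos\pi\nu$ by Theorem 3.1.

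*Upper bounds.* Order the eigenvalues so that the limiting sequence is $a_j=\lfloor(j+1)\nu\rfloor-\lfloor j\nu\rfloor$. Any $N$ consecutive terms sum to $\lfloor N\nu\rfloor$ or $\lceil N\nu\rceil$.

Apply (A.3) to any shift of this sequence. We get $\gamma_0=0$ unless $a_0=1$ and $a_{-1}=0$. In that case $e_0=1$ and $\sum_{j=0}^Ne_j\le1$, so $\sum_{j=1}^Ne_j\le0$. Since every $a_j$ is $0$ or $1$, (A.1) gives
$$\gamma_0=\pi\exp\Big(\sum_{j\ge1}e_j\log(1+1/j)\Big)\le\pi.$$
If $m$ divides $n$, the ones are equally spaced, and the nonzero value in (A.3) is $\pi\prod_{l\ge1}(1-\nu^2/l^2)=c/\nu$.

The numbers (3.3) are continuous in the $a_j$. So $V_\tau$ is SPD for small $\varepsilon$ whenever $0<\tau<1/\pi$, or whenever $0<\tau<\nu/c$ in the divisible case. Minimizing the limit of (3.5) over these $\tau$ gives the upper bounds $\Phi(1/\pi)$ and $\Phi(\nu/c)$.

*Lower bound.* Let $\varrho=\liminf\rho_+$, which is less than $1$ by the upper bound. Choose a sequence $\varepsilon\to0$ and SPD matrices $V$ with $\rho(G(V))\to\varrho$. Passing to a subsequence, we may assume that the matrices $P$ in (2.1) converge to some $P_0$ with $0\preceq P_0\preceq I$, and that the eigenvalues $\eta_j$ of $(I-\mathrm iZ/\varepsilon)P$ converge.

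Taking traces gives
$$\sum_j\operatorname{Re}\eta_j=\operatorname{tr}P,\qquad \sum_j\operatorname{Re}\eta_j^2=\operatorname{tr}P^2-\varepsilon^{-2}\|P^{1/2}ZP^{1/2}\|_F^2.$$
The $\eta_j$ are bounded, so $P_0^{1/2}ZP_0^{1/2}=0$. A subspace on which the quadratic form of $Z$ vanishes has dimension at most $m$. Hence $\operatorname{tr}P_0\le\operatorname{rank}P_0\le m$.

Write the limiting eigenvalues as $x_j(1+\mathrm i\tan\phi_j)$ with $|\phi_j|<\pi/2$, and put $\sigma=1-\varrho^2$. The trace bound, identity (2.2) and the inequality $|1-\eta_j|\le\varrho$ in the limit give
$$\frac1n\sum_jx_j\le\nu,\qquad \cos\Big(\frac1n\sum_j\phi_j\Big)=c,\qquad x_j>\frac\sigma2,\qquad \cos\phi_j\ge\frac{x_j}{\sqrt{2x_j-\sigma}}.$$

The function $\psi(x)=x/\sqrt{2x-\sigma}$ has its minimum at $x=\sigma$, and $\psi''(x)=(2\sigma-x)(2x-\sigma)^{-5/2}$. Therefore $\psi(\min\{x,\sigma\})$ is a convex, nonincreasing minorant of $\psi$ on $(\sigma/2,\infty)$. Apply Jensen's inequality to the cosine and to this minorant:
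$$c\ge\frac1n\sum_j\cos\phi_j\ge\psi(y),\qquad y=\min\{\nu,\sigma\}.$$
Squaring and using $y\le\nu$ gives
$$\varrho^2\ge1-2y+\frac{y^2}{c^2}=1-c^2+\Big(c-\frac yc\Big)^2\ge\Phi(\nu/c)^2.\qquad∎$$
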